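\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kh}{\hat{\mathcal{K}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Tri}{\mathcal{T}}
\newcommand{\lh}{\hat{\lambda}}
\newcommand{\lb}{\bar{\lambda}}

\begin{document}
\begin{frontmatter}

\title{Lyapunov adaptive control of reaction-diffusion PDEs can be arbitrarily slow,\\ with exact or neural operator-approximated gain kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lyapunov-based adaptive backstepping regulates a reaction-diffusion PDE with an unknown, spatially varying coefficient, and Bhan, Shi and Krstic showed that it still does so when a neural operator supplies the gain kernel. These theorems give a state that tends to zero and is square integrable in time, but no rate. We prove that no rate can be added to them. With the exact kernel, for every $C^1$ coefficient, every adaptation gain and every sufficiently large projection bound, the remaining energy of a single solution can decay more slowly than any prescribed function tending to zero, and the norm of the state can lie in no $L^r(0,\infty)$ with $r<2$. These solutions activate the projection. The same behavior occurs with the projection inactive once one neuron, whose smooth activation is chosen for the purpose, is added to the branch net of any sufficiently accurate DeepONet. Finally, for each integer $m\ge1$ we construct analytic plants for which the exact kernel, or an arbitrarily accurate sigmoidal DeepONet, gives a solution that decays like $t^{-1/2-1/(2m)}$ with the projection inactive. All examples use specially chosen initial data. The key step is to show that every plant has an estimate at which the frozen loop has a zero eigenvalue that adaptation preserves to first order.
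\end{abstract}

\end{frontmatter}

\section{Introduction}
In \cite{BSK}, Bhan, Shi and Krstic placed a \emph{neural operator} (NO) inside the Lyapunov adaptive controller of \cite{book} for a reaction-diffusion PDE. They proved that global stability and asymptotic regulation survive the approximation of the gain kernel. When the coefficient is known, both the exact and the approximate controllers converge exponentially \cite{SK04,KBS}. It is therefore natural to ask whether the adaptive theorem can be strengthened to some rate, even one with constants that depend on the solution.

We show that it cannot. Let $E(t)=\int_t^\infty u_x(0,s)^2ds$ be the remaining energy of the boundary flux. For every $C^1$ coefficient, every adaptation gain and every sufficiently large projection bound, the loop with the exact kernel has solutions that obey
\[
\dot E=-\rho(E)
\]
exactly, where $\rho$ is \emph{any} function of Gevrey order $3/2$ that is positive for $E>0$ and is $O(E^3)$ at zero (Theorem~\ref{thm:exact}). The choice of $\rho$ is encoded in the initial data and acts through the projection. Hence no rate holds, and square integrability is the best possible integrability (Corollary~\ref{cor:norate}). This applies even to the open-loop stable heat equation. The theorem of \cite{BSK} assumes additional regularity of the estimate, so we give two further constructions that have it. One realizes every such $\rho$ by a small, tailored change of the NO (Theorem~\ref{thm:no}). The other gives the rates $t^{-1/2-1/(2m)}$ for particular plants, with the exact kernel or a sigmoidal DeepONet (Theorem~\ref{thm:power}). These are worst-case results, and we make no claim about typical initial data.

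\paragraph{Adaptive backstepping with neural operators}
The Lyapunov design was introduced for constant parameters in \cite{KS08} and is developed for functional parameters in \cite{book}. NO approximations of kernels began with \cite{BSK23,KBS} and were made adaptive in \cite{Lam,BSK}. Recent extensions treat nonlinear Volterra PDEs \cite{K26} and event-triggered PDE-ODE cascades \cite{YWD}. For constant parameters, a different identifier achieves exponential regulation \cite{KKC}. We know of no earlier example of non-exponential regulation by the design of \cite{book,BSK}.

\paragraph{Convergence rates in adaptive control}
For ODEs, Jenkins et al.\ \cite{JALG} showed that adaptive loops need not be exponentially stable in the large, and \cite{KAK} redesigns the controller to obtain uniform estimates. These works concern uniformity over initial conditions, whereas we study the tail of one solution. The limit of the estimate need not be stabilizing \cite{K96,Townley}, and disturbances can cause repeated bursts \cite{Anderson}. Our examples have no disturbance. The closest ideas are the invariant manifold analysis of \cite{K96} and the normal forms near non-hyperbolic points of a manifold of equilibria in \cite{RTO,Liebscher}, where algebraic decay arises naturally. From them we take the idea of working near an estimate with a zero eigenvalue. We also use the flatness parametrization of \cite{LMR,MRR}. What is new is that sufficiently degenerate estimates exist for every plant, and that near them the adaptive loop reproduces prescribed scalar dynamics.

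\paragraph{Paper organization}
Section~\ref{sec:nominal} recalls the controller and its guarantees. Section~\ref{sec:kernel} studies how the kernel depends on the estimate and finds the degenerate estimates. Section~\ref{sec:no} treats NO approximations. Section~\ref{sec:main} contains the main results, and Section~\ref{sec:examples} gives an explicit plant and the power laws.

\paragraph{Notation}
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,1)$, and $\|\cdot\|_\infty$ for the supremum norm. The triangle is $\Tri=\{0\le y\le x\le1\}$. The set $\Lambda_R$ consists of the $R$-Lipschitz functions on $[0,1]$ that are bounded by $R$. The H\"older space of order $\alpha\ge0$ with globally finite norm is $C_b^\alpha$. The letter $\theta$ denotes a value of the estimate, and $C,c$ denote positive constants.

\section{Nominal adaptive controller}\label{sec:nominal}
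The plant is
\begin{equation}\label{eq:plant}
u_t=u_{xx}+\lambda(x)u,\qquad u(0,t)=0,\qquad u(1,t)=U(t),
\end{equation}
where $\lambda\in C^1[0,1]$ is unknown and a bound $\lb\ge\|\lambda\|_\infty$ is given. The exact kernel $k=\K(\theta)$ solves
\begin{equation}\label{eq:kernel}
k_{xx}-k_{yy}=\theta(y)k,\qquad k(x,0)=0,\qquad k(x,x)=-\tfrac12\int_0^x\theta(r)\,dr .
\end{equation}
Let $\Kh$ be $\K$ or an approximation of it. With $\hat k=\Kh(\theta)$, the backstepping transformation and its adjoint are
\[
(T_\theta v)(x)=v(x)-\int_0^x\hat k(x,y)v(y)\,dy,\qquad (T_\theta^*v)(x)=v(x)-\int_x^1\hat k(y,x)v(y)\,dy .
\]
The controller and update law of \cite{book,BSK} are
\begin{equation}\label{eq:law}
U=\langle\Kh(\lh)(1,\cdot),u\rangle,\qquad \lh_t=\operatorname{Proj}(\phi,\lh),\qquad \phi=\gamma\,\frac{u\;T_{\lh}^*T_{\lh}u}{1+\|T_{\lh}u\|^2}.
\end{equation}
Here $\operatorname{Proj}(a,b)=0$ if $|b|=\lb$ and $ab>0$, and $\operatorname{Proj}(a,b)=a$ otherwise.

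By a \emph{solution} we mean a classical solution $u$ of \eqref{eq:plant} and a Lipschitz function $\lh$, with $|\lh|\le\lb$, such that \eqref{eq:law} holds at every $(x,t)$ with $\lh_t$ a right derivative. Given $R$, we call a solution \emph{regular} if $\lh\in C^1(\R_+;C^1[0,1])$ and, for all $t$, $\|\lh\|_\infty<\lb$ and $\lh,\lh_t\in\Lambda_R$. The projection never acts on a regular solution, and a regular solution satisfies the a posteriori hypotheses of \cite[Theorem 4]{BSK}.

The following is the result whose sharpness we study. It is not used in our proofs.

\begin{theorem}[Regulation; \cite{book}, {\cite[Theorems 1 and 4]{BSK}}]\label{thm:known}
Let $\gamma$ be small enough in terms of $\lb$, let $\lh(\cdot,0)\in C^1[0,1]$ be bounded by $\lb$, and let $u(\cdot,0)\in H^2$ be compatible with the boundary conditions. If $\Kh=\K$, then $\|u(\cdot,t)\|_\infty\to0$. The same holds for an NO whose accuracy $\epsilon$ is small enough in terms of $\lb$, provided that $\lh,\lh_t$ stay in the set $\Lambda_R$ on which it is accurate and $\hat k$ stays differentiable.
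\end{theorem}

The Lyapunov argument behind this theorem also gives $\int_0^\infty\|u\|^2dt<\infty$.

\section{Properties of the gain kernel PDE}\label{sec:kernel}
In this section $\Kh=\K$. For $\theta\in L^1$, we interpret \eqref{eq:kernel} as the usual integral equation \cite{SK04}. In the variables $(x,y)$ it reads $k=k^0_\theta+\A_\theta k$, where
\[
k^0_\theta(x,y)=-\frac12\int_{(x-y)/2}^{(x+y)/2}\theta(r)\,dr,\qquad (\A_\theta f)(x,y)=\frac12\int_0^1\theta(r)\int_{I(x,y,r)}f(q,r)\,dq\,dr ,
\]
and $I(x,y,r)=[\max(r,x-y-r),\,x-|y-r|]$. This interval is empty if $2r>x+y$, and its points satisfy $q+r\le x+y$. For $\theta\in C^1$ the kernel is $C^2$ \cite{SK04}, and integration by parts gives
\begin{equation}\label{eq:intertwine}
(T_\theta v)''=T_\theta(v''+\theta v)\qquad\text{for } v\in C^2[0,1],\ v(0)=0 .
\end{equation}
We write $\theta_n\rightharpoonup\theta$ if these functions are continuous, uniformly bounded and converge weakly in $L^2$. They may be complex valued.

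\begin{lemma}[Analyticity and weak continuity]\label{lem:analytic}
On bounded Borel functions with the supremum norm,
\begin{equation}\label{eq:resolvent}
\|(\mathrm{Id}-\A_\theta)^{-1}\|\le\exp\Big(\tfrac12\int_0^1(1-r)|\theta(r)|\,dr\Big).
\end{equation}
The map $\K$ is entire and bounded on bounded sets, both from $L^1$ to $C(\Tri)$ and from $C[0,1]$ to $C^1(\Tri)$. If $\theta_n\rightharpoonup\theta$, then $\K(\theta_n)\to\K(\theta)$ uniformly.
\end{lemma}
\begin{proof}
We have $|\A_\theta f(x,y)|\le\frac12\int_0^x\big(\int_0^q|\theta|\big)\sup_r|f(q,r)|\,dq$. Iterating gives $\|\A_\theta^n\|\le M^n/n!$, where $M$ is the exponent in \eqref{eq:resolvent}. This proves \eqref{eq:resolvent} and the claim on $L^1$. In the variables $x\pm y$, $\A_\theta f$ is an integral over a rectangle. So $(\theta,f)\mapsto\A_\theta f$ is a bounded bilinear map from continuous functions to $C^1(\Tri)$, which gives the second claim. If $\theta_n\rightharpoonup\theta$, the kernels are bounded in $C^1$. Each of their uniform limit points solves the integral equation for $\theta$, and so equals $\K(\theta)$.
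\end{proof}

Define $F(\theta,v)=(T_\theta v)(1)$. The boundary feedback in \eqref{eq:law} is the constraint $F(\lh,u)=0$.

\begin{lemma}[Gradient of the constraint]\label{lem:gradient}
There is a smooth map $g:L^1\times C[0,1]\to C[0,1]$ such that $D_\theta F(\theta,v)h=\int_0^1g(\theta,v)h\,dr$. If $\theta_n\rightharpoonup\theta$, then $g(\theta_n,v)\to g(\theta,v)$ uniformly.
\end{lemma}
\begin{proof}
Let $\iota_r$ be the indicator of $\{|x-2r|\le y\}$, and let $b_r(x,y)=\int_{I(x,y,r)}k(q,r)\,dq$. Differentiating the integral equation gives
\begin{equation}\label{eq:g}
g(r)=-\langle\kappa_r(1,\cdot),v\rangle,\qquad \kappa_r=\tfrac12(\mathrm{Id}-\A_\theta)^{-1}(b_r-\iota_r).
\end{equation}
On each horizontal or vertical line, $\iota_r-\iota_{r'}$ has $L^1$ norm at most $4|r-r'|$. Hence $\langle\iota_r(1,\cdot),v\rangle$ is Lipschitz in $r$, and so is $\A_\theta\iota_r$ in the supremum norm. In that norm $b_r$ is continuous in $r$, and it is Lipschitz if $k\in C^1$. Since $2\kappa_r+\iota_r=(\mathrm{Id}-\A_\theta)^{-1}(b_r-\A_\theta\iota_r)$, the function $g$ is continuous in $r$. As the derivative of an entire function on $L^1$, $g$ is smooth with values in $L^\infty$, and therefore in the closed subspace $C[0,1]$.

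If $\theta_n\rightharpoonup\theta$, the functions $g(\theta_n,v)$ are uniformly bounded and uniformly Lipschitz. They converge weakly to $g(\theta,v)$, by Lemma~\ref{lem:analytic} and Cauchy's formula for $z\mapsto F(\theta_n+zh,v)$. So they converge uniformly.
\end{proof}

Let $\psi$ be the steady state of the plant given by $\psi''+\lambda\psi=0$, $\psi(0)=0$, $\psi'(0)=1$. Set
\begin{equation}\label{eq:FG}
F(\theta)=F(\theta,\psi),\qquad p(\theta)=\psi\,T_\theta^*T_\theta\psi,\qquad G(\theta)=DF(\theta)\,p(\theta).
\end{equation}
Then $G=\int_0^1Q$, where $Q(\theta)=g(\theta,\psi)p(\theta)$. Note also that $\int_0^1p=\|T_\theta\psi\|^2>0$.

\begin{definition}
An estimate $\theta$ is \emph{critical} if $F(\theta)=G(\theta)=0$.
\end{definition}

The equation $F=0$ says that the loop with frozen estimate has the eigenvalue zero. When $u$ is a small multiple of $\psi$, the estimate moves in the direction $p$. So $G=0$ says that adaptation preserves $F=0$ to first order.

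We use the Poincar\'e--Miranda theorem \cite{Kulpa}: two continuous functions on a rectangle have a common zero if the first has opposite signs on one pair of opposite sides and the second on the other pair.

\begin{lemma}[Every plant has a critical estimate]\label{lem:critical}
For every $\lambda\in C^1[0,1]$ there is a continuous family $\theta_{s,\mu}\in C^1[0,1]$, $(s,\mu)\in[s_1,s_2]\times[0,\mu_1]$, with the following properties. The function $G$ has strictly opposite signs on the sides $s=s_1$ and $s=s_2$. The function $F$ has strictly opposite signs on the sides $\mu=0$ and $\mu=\mu_1$. Moreover $Q(\theta_{s,\mu})\not\equiv0$ throughout. In particular, there is a critical $\bar\theta\in C^1[0,1]$ with $Q(\bar\theta)\not\equiv0$.
\end{lemma}
\begin{proof}
\emph{Step 1: constant shifts change the sign of $G$.}
Let $\theta_s=\lambda-s^2$ and $h\in C^1$. By \eqref{eq:intertwine}, $w_z=T_{\theta_s+zh}\psi$ solves $w_z''+s^2w_z=zT_{\theta_s+zh}(h\psi)$ with $w_z(0)=0$ and $w_z'(0)=1$. Thus $w:=w_0=\sin(sx)/s$, and variation of constants gives
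\[
F(\theta_s)=\frac{\sin s}{s},\qquad p(\theta_s)=\psi\,T^*_{\theta_s}w,\qquad g(\theta_s,\psi)=\psi\,T^*_{\theta_s}[w(1-\cdot)] .
\]
For $s=n\pi$ we get $g=(-1)^{n+1}p$, so $G$ has the sign of $(-1)^{n+1}$.

Let $\varsigma=\pm1$ be the sign of $\psi$ just to the left of $x=1$. Choose $[s_1,s_2]$ inside $(\pi,2\pi)$ if $\varsigma=1$, and inside $(2\pi,3\pi)$ otherwise, so that $G(\theta_{s_1})G(\theta_{s_2})<0$. On this interval $\varsigma F(\theta_s)<0$. Also $Q(\theta_s)\not\equiv0$, because $T^*_{\theta_s}w(r)\to w(1)\ne0$ and $T^*_{\theta_s}[w(1-\cdot)](r)\sim1-r$ as $r\to1$.

\emph{Step 2: a boundary layer hardly changes $Q$.}
Let $j\in\{0,1\}$ be the order of vanishing of $\psi$ at $x=1$. For small $\ell$ set
\[
r_0=1-\ell,\qquad \mu_1=(j+\tfrac1{10})\ln(1/\ell),\qquad X=\ell^{-1/8},\qquad H=\ell^{-j}X ,
\]
so that $(1+\mu_1)e^{\mu_1}\le H$. Fix a smooth probability density supported in $[r_0,r_0+\eta]$, where $\eta<\ell$. Let $L$ be $2\mu/\ell$ times this density, and put $\theta_{s,\mu}=\theta_s+L$. The constants below are independent of $s,\mu,\ell,\eta$.

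We have $\|\A_L\|\le\mu$, and by \eqref{eq:resolvent} the operator $\mathcal R=(\mathrm{Id}-\A_{\theta_s+L})^{-1}$ has norm at most $Ce^\mu$. Consider the corner $\mathcal C=\Tri\cap\{x+y\ge2r_0\}$, on which $x\ge1-\ell$, $y\ge1-2\ell$ and $|\psi(y)|\le C\ell^j$. The functions $k_L^0$ and $\A_Lf$ are supported in $\mathcal C$, and every $\A_\theta$ preserves this property.

Use a subscript $s$ for quantities at $\theta_s$, and none for those at $\theta_s+L$. The differences
\[
k-k_s=\mathcal R(k^0_L+\A_Lk_s),\qquad \kappa_r-\kappa_{s,r}=\mathcal R\big(\A_L\kappa_{s,r}+\tfrac12(b_r-b_{s,r})\big)
\]
are supported in $\mathcal C$. The first is $O(H/\ell)$. Hence $b_r-b_{s,r}$ vanishes for $r<1-2\ell$ and is $O(H)$ otherwise. The second difference is therefore $O(H)$ for $r<1-2\ell$ and $O(H^2)$ otherwise.

It also follows that $T\psi-T_s\psi$ is $O(X)$ and supported in $[1-\ell,1]$, and that $(T-T_s)^*T\psi$ is $O(HX)$ and supported in $[1-2\ell,1]$. By \eqref{eq:g} and \eqref{eq:FG}, both $g-g_s$ and $p-p_s$ are $O(\ell X)$ on $[0,1-2\ell)$ and $O(X^2)$ on $[1-2\ell,1]$. Thus
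\[
\|Q(\theta_{s,\mu})-Q(\theta_s)\|_{L^1}\le C\ell X^4=C\ell^{1/2}.
\]
For small $\ell$, this proves the claims on $G$ and $Q$.

\emph{Step 3: the layer changes the sign of $F$.}
The kernel $\K(L)$ is $O(H/\ell)$ and supported in $\mathcal C$, which has area $O(\ell^2)$. So $k-\K(L)=\mathcal R(k^0_{\theta_s}+\A_{\theta_s}\K(L))=O(HX)$, and
\begin{equation}\label{eq:Fshift}
F(\theta_{s,\mu})=F(\theta_s)-\langle\K(L)(1,\cdot),\psi\rangle+O(\ell X^2).
\end{equation}
Take $\mu=\mu_1$, $\nu=\mu_1/\ell$ and $d=x-r_0-|y-r_0|$. All terms of the series $-\K(L)=\sum_n\A_L^n(-k_L^0)$ are nonnegative. As $\eta\to0$, $L/2$ concentrates at $r_0$ with mass $\nu$. By induction, the $n$th term stays bounded and tends to $\nu(\nu d)^n/n!$, uniformly on each set $\{d\ge d_0\}$ with $d_0>0$. Hence $\liminf_{\eta\to0}(-\K(L))\ge\nu e^{\nu d}$ wherever $d>0$.

We have $\varsigma\psi\ge0$ on $[1-2\ell,1]$ and $\varsigma\psi\ge c\ell^j$ on $[1-2\ell,r_0]$. Fatou's lemma gives
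\[
\liminf_{\eta\to0}\big(-\varsigma\langle\K(L)(1,\cdot),\psi\rangle\big)\ge c\ell^j(e^{\mu_1}-1),
\]
and the right side tends to infinity as $\ell\to0$. Fix $\ell$ small and then $\eta$ small. By \eqref{eq:Fshift}, $\varsigma F(\theta_{s,\mu_1})>0$ for all $s\in[s_1,s_2]$.
\end{proof}

\section{Neural operator approximations of the kernel}\label{sec:no}
A \emph{DeepONet} is an operator
\[
\Kh(\theta)(x,y)=\sum_{i=1}^{n'}\mathsf b_i\big(\theta(x_1),\dots,\theta(x_n)\big)\,\mathsf t_i(x,y),
\]
where the branch nets $\mathsf b_i$ and trunk nets $\mathsf t_i$ have smooth activations and $\mathsf t_i(x,0)=0$. It is \emph{sigmoidal} if every activation is $1/(1+e^{-z})$. It has \emph{accuracy $\epsilon$ on $\Lambda_R$} if, for all $\theta,h\in\Lambda_R$, the kernel $\hat k=\Kh(\theta)$ satisfies
\begin{equation}\label{eq:accuracy}
|\K(\theta)-\hat k|+\Big|2\tfrac{d}{dx}\hat k(x,x)+\theta(x)\Big|+|\hat k_{xx}-\hat k_{yy}-\theta(y)\hat k|+|D\K(\theta)h-D\Kh(\theta)h|\le\epsilon
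\end{equation}
on $\Tri$. With $h=\lh_t$, this is the inequality of \cite[Theorem 3]{BSK}.

\begin{lemma}[Approximation with derivatives]\label{lem:approx}
Let $R>0$ and $m\ge1$. There are sigmoidal DeepONets $\Kh_n$ with $\Kh_n(0)=0$ and accuracies $\epsilon_n\to0$ on $\Lambda_R$. For $i\le m$, the multilinear maps $D^i\Kh_n(0)$, from $C[0,1]^i$ to $C(\Tri)$, are uniformly bounded and converge pointwise to $D^i\K(0)$.
\end{lemma}
\begin{proof}
The Bernstein operators $\Pi_n$ have norm one, use $n+1$ point values, and converge to the identity uniformly on compact subsets of $C[0,1]$. For $\K\circ\Pi_n$, the middle terms of \eqref{eq:accuracy} are $|\theta-\Pi_n\theta|$ and $|(\theta-\Pi_n\theta)\hat k|$. By Lemma~\ref{lem:analytic}, these operators have all the stated convergence properties.

Since $\Pi_n\theta$ is a polynomial, successive approximation shows that $\K(\Pi_n\theta)(x,y)$ is entire in the point values and in $(x,y)$. Truncate its Taylor series, and write each monomial as a function of the point values times a function of $(x,y)$. Sigmoidal networks are dense in $C^{m+2}$ on compact sets \cite[Theorem 4.1]{Pinkus}, so each factor can be replaced by a network with arbitrarily small error. Finally, subtract $\mathsf b_i(0)$ from $\mathsf b_i$ and $\mathsf t_i(x,0)$ from $\mathsf t_i$. The target vanishes for $\theta=0$ and for $y=0$, so this at most quadruples the error.
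\end{proof}

\section{Arbitrarily slow regulation under exact and NO approximated kernels}\label{sec:main}
We first choose a trajectory of the plant, and then find an estimate that produces it.

\begin{definition}
A \emph{profile} is a function $\rho\in C^\infty[-1,1]$ that is positive on $(0,1]$, is $O(E^3)$ at $E=0$, and satisfies $\|\rho^{(i)}\|_\infty\le A^{i+1}(i!)^{3/2}$ for some $A$ and all $i\ge0$.
\end{definition}

\begin{lemma}[Plant trajectory with a given profile]\label{lem:flat}
For each profile $\rho$ there is $V\in C^\infty([-1,1];C^2[0,1])$, with $V(0)=\psi$ and $V'(0)=0$, such that for every $\delta\in(0,1]$
\begin{equation}\label{eq:traj}
u(\cdot,t)=\sqrt{\rho(E(t))}\;V(E(t)),\qquad \dot E=-\rho(E),\qquad E(0)=\delta,
\end{equation}
solves \eqref{eq:plant} with $U=u(1,\cdot)$. Moreover $E(t)=\int_t^\infty u_x(0,s)^2ds$.
\end{lemma}

The proof is in \ref{app:flat}. Along \eqref{eq:traj} we have $\phi=\rho(E)\Phi(E,\lh)$, where
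\begin{equation}\label{eq:Phi}
\Phi(E,\theta)=\gamma\,\frac{V(E)\;T_\theta^*T_\theta V(E)}{1+\rho(E)\|T_\theta V(E)\|^2},\qquad \Phi(0,\theta)=\gamma p(\theta).
\end{equation}
If $\lh(\cdot,t)=\theta(E(t))$, the unprojected update law becomes $d\theta/dE=-\Phi$. This equation is regular at $E=0$, which corresponds to $t=\infty$.

\begin{theorem}[Exact kernel]\label{thm:exact}
For every $\lambda\in C^1[0,1]$ there is $\lb_0\ge\|\lambda\|_\infty$ with the following property. Let $\lb\ge\lb_0$ and $\gamma>0$, and let $\rho$ be any profile. For all small $\delta>0$, the loop \eqref{eq:plant}, \eqref{eq:law} with $\Kh=\K$ has a solution whose state is \eqref{eq:traj} and whose initial estimate is in $C^1[0,1]$.
\end{theorem}
\begin{proof}
Take $\bar\theta$ from Lemma~\ref{lem:critical} and set $\lb_0=\max(\|\lambda\|_\infty,2\|\bar\theta\|_\infty)$. We shall let the set on which the estimate is saturated grow at exactly the speed that maintains $F(\lh,u)=0$.

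\emph{Step 1: the limit estimate.}
The function $Q(\bar\theta)$ is nonzero and has mean zero. Choose disjoint closed intervals $J_+,J_0,J_-\subset(0,1)$ such that it is positive on $J_+\cup J_0$ and negative on $J_-$. On each interval $g$ and $p$ have constant signs. Let $\sigma=\operatorname{sign}p(\bar\theta)$ on $J_+\cup J_-$.

Take $\zeta\in C_c^\infty(0,1)$ with mean zero, $-\frac14\le\zeta\le1$, and $\zeta=1$ on an interval. Divide $J_+$ and $J_-$ into $n$ equal cells each. Let $\zeta_n$ be a rescaled copy of $\zeta$ on every cell, and zero elsewhere. With a fixed smooth bump $h\ge0$ supported in $J_0$, put
\[
\theta_n=\bar\theta+(\sigma\lb-\bar\theta)\zeta_n+z_nh .
\]
We have $\zeta_n\rightharpoonup0$, and $z\mapsto F(\bar\theta+zh)$ has a simple zero at $z=0$. By Lemma~\ref{lem:analytic}, we can choose $z_n\to0$ with $F(\theta_n)=0$. By Lemmas~\ref{lem:analytic} and~\ref{lem:gradient}, $p(\theta_n)\to p(\bar\theta)$ and $Q(\theta_n)\to Q(\bar\theta)$ uniformly. In particular $\int_0^1Q(\theta_n)\to0$, while the plateaus of $\zeta_n$ in $J_\pm$ have total length independent of $n$.

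Fix a large $n$ and write $\theta_*=\theta_n$. Shrink the plateaus in $J_+$ and those in $J_-$ about their midpoints by two suitable factors. This gives nonempty finite unions $S_\pm\subset J_\pm$ of nondegenerate closed intervals with
\begin{equation}\label{eq:balance}
\theta_*=\sigma\lb\ \text{ on }S_+\cup S_-,\qquad \int_{[0,1]\setminus(S_+\cup S_-)}Q(\theta_*)\,dx=0 .
\end{equation}
On $J_\pm$ we have $\pm Q(\theta_*)>0$, $\sigma p(\theta_*)>0$ and $-\frac78\lb\le\sigma\theta_*\le\lb$. Elsewhere $|\theta_*|\le\frac34\lb$.

\emph{Step 2: the saturation fronts.}
Move every endpoint of $S_+$ inward by $\alpha$ and every endpoint of $S_-$ inward by $\beta$, where negative values mean outward. Let $\Omega(\alpha,\beta)$ be the complement of the resulting set. Consider the scalar equation
\begin{equation}\label{eq:front}
\int_{\Omega(\alpha,\beta)}g(\theta,V(E))\,\Phi(E,\theta)\,dx=F(\theta,V'(E)).
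\end{equation}
Both sides are $C^1$ in $(E,\theta,\alpha,\beta)\in\R\times L^1\times\R^2$ near $(0,\theta_*,0,0)$. At that point the equation holds, by \eqref{eq:balance} and $V'(0)=0$. The left side has positive $\alpha$-derivative and negative $\beta$-derivative there. So \eqref{eq:front} defines a $C^1$ function $\beta=B(E,\theta,\alpha)$ with $\partial_\alpha B>0$.

For small $d$, let $e(\alpha)=d^2(1-\cos(\pi\alpha/d))$ on $[0,d]$, and let $\delta=2d^2$. Solve
\[
\frac{d\theta}{d\alpha}=-e'(\alpha)\,\Phi(e(\alpha),\theta)\,\mathbf 1_{\Omega(\alpha,\beta)},\qquad \beta=B(e(\alpha),\theta,\alpha),\qquad \theta|_{\alpha=0}=\theta_* .
\]
As a map into $L^1$, the right side is continuous, Lipschitz in $\theta\in L^1$, and $O(d)$. Hence a $C^1$ solution exists on $[0,d]$. Along it $\beta(0)=0$ and $\beta'=\partial_\alpha B+O(d)>0$. By \eqref{eq:front}, $F(\theta,V(e(\alpha)))$ has derivative zero, so it equals $F(\theta_*)=0$. From now on we regard $\theta$ as a function of $E=e(\alpha)\in[0,\delta]$.

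\emph{Step 3: verification.}
Let $\tau(x)$ be the value of $E$ at which a front passes through $x$. Put $\tau=\delta$ on the remaining part of $S_+\cup S_-$, and $\tau=0$ outside $S_+\cup S_-$. Since $e'(0)=e'(d)=0$ and $\beta'>0$, we have $\tau\in C^1[0,1]$. By construction,
\begin{equation}\label{eq:theta}
\theta(E)(x)=\theta_*(x)-\int_{\min(E,\tau(x))}^{E}\Phi(E',\theta(E'))(x)\,dE' .
\end{equation}
The right side is continuous in $(x,E)$. By Lemma~\ref{lem:analytic}, the integrand is then continuous with values in $C^1[0,1]$. So $\theta$ is Lipschitz in $(x,E)$, and $\theta(\delta)\in C^1[0,1]$.

Set $\lh(\cdot,t)=\theta(E(t))$. Step 2 gives the boundary feedback. For small $\delta$, we have $\sigma\Phi>0$ on $J_\pm$ and $\|\theta-\theta_*\|_\infty=O(\delta)$. If $E(t)>\tau(x)$, then \eqref{eq:theta} gives $|\lh|<\lb$ and $\lh_t=\phi$. If $E(t)\le\tau(x)$, then $\lh=\sigma\lb$ from time $t$ on and $\sigma\phi>0$, so $\lh_t=0=\operatorname{Proj}(\phi,\lh)$. The update law therefore holds everywhere.
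\end{proof}

These solutions are not regular, because $\lh_t$ jumps across the fronts. In the next theorem the approximation error takes over the role of the projection.

\begin{theorem}[NO approximated kernel]\label{thm:no}
For every $\lambda\in C^1[0,1]$ there are $\lb_0\ge\|\lambda\|_\infty$, $R_0$ and $\epsilon_0>0$ with the following property. Let $\lb\ge\lb_0$, $R\ge R_0$, $\gamma>0$ and $0<\epsilon'<\epsilon\le\epsilon_0$. Let $\Kh_0$ be any DeepONet of accuracy $\epsilon'$ on $\Lambda_R$, and let $\rho$ be any profile. Then there are a sensor $x_0$, a trunk net $\mathsf t$ and an activation $h\in C_c^\infty(\R)$, depending on these data, such that
\[
\Kh(\theta)=\Kh_0(\theta)+h(\theta(x_0))\,\mathsf t
\]
has accuracy $\epsilon$ on $\Lambda_R$, and its closed loop has a regular solution with state \eqref{eq:traj} for all small $\delta>0$.
\end{theorem}
\begin{proof}
Choose $\lb_0$ larger than $\|\lambda\|_\infty$ and than $\max\|\theta_{s,\mu}\|_\infty$. Choose $R_0$ larger than the $C^1$ norms of all $\theta_{s,\mu}$ and $p(\theta_{s,\mu})$, plus one. Let $F_0,p_0,G_0$ be defined as in \eqref{eq:FG}, with $\Kh_0$ in place of $\K$.

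For $\theta=\theta_{s,\mu}$, write the error $\tilde k=\K(\theta)-\Kh_0(\theta)$ in the variables $\xi=x+y$ and $\eta=x-y$. By \eqref{eq:accuracy}, $\tilde k_{\xi\eta}=O(\epsilon_0)$, and $\tilde k_\xi=O(\epsilon_0)$ on $\eta=0$. Also $\tilde k_\eta=-\tilde k_\xi$ on $y=0$. Integrating gives $\|\tilde k\|_{C^1}=O(\epsilon_0)$. For small $\epsilon_0$, it follows that $p_0(\theta)\in\Lambda_R$. The last term of \eqref{eq:accuracy} then gives $|F_0-F|+|G_0-G|=O(\epsilon_0)$ on the family. The sign conditions of Lemma~\ref{lem:critical} persist, so some member $\bar\theta$ of the family has $F_0(\bar\theta)=G_0(\bar\theta)=0$.

Choose $\mathsf t$ with $\langle\mathsf t(1,\cdot),\psi\rangle\ne0$, and set
\[
Z(E,\theta)=\frac{F_0(\theta,V(E))}{\langle\mathsf t(1,\cdot),V(E)\rangle}.
\]
The transformation with kernel $\Kh_0(\theta)+Z(E,\theta)\mathsf t$ satisfies $(TV(E))(1)=0$. Use this kernel in \eqref{eq:Phi}, and solve $d\theta/dE=-\Phi$, $\theta(0)=\bar\theta$, in $C^1[0,1]$ for small $|E|$. We have $Z(0,\bar\theta)=0$, so $\theta'(0)=-\gamma p_0(\bar\theta)$. Since $V'(0)=0$ and $G_0(\bar\theta)=0$, it follows that $Z(E,\theta(E))=O(E^2)$.

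Pick $x_0$ with $p_0(\bar\theta)(x_0)\ne0$. Then $E\mapsto\theta(E)(x_0)$ is a local diffeomorphism. Hence $Z(E,\theta(E))=h(\theta(E)(x_0))$, where $h$ is smooth and $h=h'=0$ at $\bar\theta(x_0)$. Multiply $h$ by a cutoff of width $r$ that equals one near this point. Then $\|h\|_{C^1(\R)}=O(r)$, so the added term changes the left side of \eqref{eq:accuracy} by $O(r)$. Take $r$ small enough to obtain accuracy $\epsilon$. For small $\delta$, the estimate $\lh=\theta(E(t))$ gives the required regular solution.
\end{proof}

\begin{corollary}[No rate of regulation]\label{cor:norate}
Let $\omega:\R_+\to(0,\infty)$ tend to zero. There is a profile for which the solutions of Theorems~\ref{thm:exact} and~\ref{thm:no} satisfy $\|u(\cdot,t)\|_\infty\to0$ and $\int_0^\infty\|u\|^2dt<\infty$, but
\[
\limsup_{t\to\infty}\frac{\|u(\cdot,t)\|}{\omega(t)}=\infty,\qquad \lim_{t\to\infty}\frac1{\omega(t)}\int_t^\infty\|u\|^2ds=\infty,\qquad \int_0^\infty\|u\|^rdt=\infty\quad(0<r<2).
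\]
\end{corollary}
\begin{proof}
Let $\chi(E)=e^{-1/E^2}$ for $E>0$ and $\chi(E)=0$ otherwise. Cauchy's estimate on discs of radius $E/2$ shows that $\chi$ has Gevrey bounds of order $3/2$ on $\R$. The same holds, uniformly, for products of two translates of $\chi$. With $E_n=2^{-n}$ and $0<\eta_{n+1}\le\eta_n/2$, define
\[
\rho_0(E)=\sum_{n\ge0}2^{-n}\chi(E-E_{n+1})\chi(E_n-E),\qquad \rho(E)=\rho_0(E)+\sum_{n\ge0}\eta_n\chi(E-E_{n+1}).
\]
Then $\rho$ is a profile, it is flat at zero, and $\rho\le\rho_0+2\eta_n$ on $[0,E_n]$.

Let $M_n=\frac34E_n$. Choose $\bar t_n\ge n$ such that $n\omega(t)\le\min(\sqrt{\rho_0(M_n)},M_{n+1})$ for $t\ge\bar t_n$. Since $\rho_0$ is Lipschitz and vanishes at $E_n$, we can take $\eta_n$ so small that
\[
\int_{M_n}^{E_n}\frac{dE}{\rho_0(E)+2\eta_n}\ge\bar t_n .
\]
For any $\delta$ and all large $n$, the time $t_n$ at which $E=M_n$ is then at least $\bar t_n$. Hence $\sqrt{\rho(E(t_n))}\ge n\omega(t_n)$, and $E(t)\ge n\omega(t)$ on $[t_n,t_{n+1}]$. Also $\int_0^\infty\rho(E)^{r/2}dt=\int_0^\delta\rho^{r/2-1}dE$. This equals $\delta$ for $r=2$, and by flatness it diverges for $r<2$. All claims follow from $V(E)\to\psi$.
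\end{proof}

Since $\gamma$ and $\epsilon$ may be as small as desired, no rate can be added to either part of Theorem~\ref{thm:known}. With the exact kernel, the plant and the controller are fixed and only the initial data depend on $\omega$.

Some lower bound on $\lb$ is needed in Theorem~\ref{thm:exact}. For $\lb\le1$, the target system of \cite{book} gives $\frac12\frac{d}{dt}\|w\|^2\le(-\pi^2+C\lb+C\gamma)\|w\|^2$ for $w=T_{\lh}u$, so small $\lb$ and $\gamma$ force exponential decay. The functional nature of the estimate also matters. \ref{app:scalar} shows that regulation by the constant-coefficient design of \cite{KS08} is always exponential.

\section{Examples}\label{sec:examples}
The normalization $\psi'(0)=1$ plays no role in this section, and we drop it.

\subsection{An explicit plant with a tight projection bound}
Let $z=\sin4\pi x$, $0<c<1$, and
\[
\psi=z+cz^4,\qquad \lambda=-\frac{\psi''}{\psi}=16\pi^2\,\frac{1-12cz+16cz^3}{1+cz^3}.
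\]
At $\theta=0$ we have $F=\psi(1)=0$ and $p=\psi^2$, and \eqref{eq:g} gives $g(r)=\frac12\int_{|1-2r|}^1\psi$. Symmetrizing under $r\mapsto1-r$ and then under $r\mapsto\frac12-r$ yields
\[
G(0)=\int_0^{1/2}\Big(\frac{3c}{16}-\frac{z^2}{2\pi}\Big)(z^2+c^2z^8)\,dr=\frac{3}{4096\pi}\big[\pi c(64+35c^2)-128-84c^2\big].
\]
The bracket changes sign on $(0,1)$, at $c\approx0.661$. For this $c$ the estimate $\bar\theta=0$ is critical, and $Q(0)\not\equiv0$ because $g(\frac12)=3c/16$. So Theorem~\ref{thm:exact} holds for this plant with $\lb_0=\|\lambda\|_\infty$. Slow regulation is thus possible even when the bound on $\lambda$ is known exactly.

\subsection{Power laws with inactive projection}
The last construction uses neither the projection nor a tailored activation.

\begin{theorem}[Power laws]\label{thm:power}
For each integer $m\ge1$ there are $\lb_m$ and a real-analytic $\lambda$ with $\|\lambda\|_\infty\le\lb_m$ such that, for all $\lb\ge\lb_m$, $\gamma>0$ and $R>0$, the loop with $\Kh=\K$ has a regular solution with
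\[
\lim_{t\to\infty}t^{\frac12+\frac1{2m}}\|u(\cdot,t)\|\in(0,\infty).
\]
For all $\epsilon,R>0$, the same conclusion holds for some sigmoidal DeepONet of accuracy $\epsilon$ on $\Lambda_R$ and some real-analytic $\lambda$ with $\|\lambda\|_\infty\le\lb_m$.
\end{theorem}
\begin{proof}
\emph{Step 1: contact of order $m$.}
Given $\psi$, let $\Theta'=-p(\Theta)$, $\Theta(0)=0$, and $f(s)=\langle\Kh(\Theta(s))(1,\cdot),\psi\rangle$. We look for a plant with
\begin{equation}\label{eq:contact}
\psi(1)=0,\qquad \psi'(1)>0,\qquad f(s)=f_ms^m+O(s^{m+1}),\quad f_m>0 .
\end{equation}
Let $P$ range over a closed ball in $\mathcal P=\operatorname{span}\{y(1-y^2)^i:0\le i<m\}$. For large even $N$, set
\[
z=\sin N\pi x,\qquad \psi=z+N^{-1/2}Pz^4 .
\]
The quotient $\psi''/z$ is analytic and $\psi/z$ does not vanish. So $\lambda=-\psi''/\psi$ is analytic, and the first two conditions in \eqref{eq:contact} hold.

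First let $\Kh=\K$. Then $\Theta$ is holomorphic and bounded on a disc $|s|\le s_0$, uniformly in $N$ and $P$. The kernels are bounded in $C^1$, and $\int_0^x\psi=O(N^{-1/2})$. Integration by parts therefore gives $p(\Theta)=z^2+O(N^{-1/2})$, so $\Theta(s)\rightharpoonup-s/2$ as $N\to\infty$. It also gives $\langle\K(\Theta)(1,\cdot),z\rangle=O(1/N)$. By Lemma~\ref{lem:analytic},
\[
N^{1/2}f(s)\longrightarrow\tfrac38\langle\K(-s/2)(1,\cdot),P\rangle\qquad\text{uniformly in }(s,P).
\]
For a constant coefficient $\theta$, the kernel is known in closed form \cite{SK04}:
\[
\K(\theta)(1,y)=-\frac{\theta y}{2}\sum_{i\ge0}\frac{(\theta(1-y^2)/4)^i}{i!\,(i+1)!}.
\]
So the Taylor coefficients of $N^{1/2}f$ of orders $1,\dots,m$ converge, uniformly in $P$, to a linear isomorphism $\mathcal L:\mathcal P\to\R^m$. Center the ball at $\mathcal L^{-1}(0,\dots,0,1)$. By Brouwer's theorem, every continuous map close enough to $\mathcal L$ on the ball takes the value $(0,\dots,0,1)$. This gives \eqref{eq:contact} for a fixed large $N$. Let $\lb_m$ be the maximum of $\|\lambda\|_\infty$ over the ball.

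The Taylor coefficients are built from $\psi$ by finitely many products and applications of $D^i\Kh(0)$, $i\le m$. Those of the operators $\Kh_n$ in Lemma~\ref{lem:approx} therefore converge to those of $\K$, uniformly on the compact ball. So \eqref{eq:contact} can also be achieved for $\Kh_n$ with $n$ large. The remaining steps apply to both cases.

\emph{Step 2: a fixed point.}
Let $\beta=\psi'(1)/\|\psi\|^2$ and $b=2\beta f_m\gamma^m$. For small $\delta$, take a smooth $\zeta:[0,\delta]\to[0,1]$ that equals one on $[0,\delta/2]$ and zero near $\delta$. Given $q\in C[0,\delta]$ with $|q|\le\frac12$, define
\[
\rho(E)=b\int_0^Es^m(1+q(s))\,ds,\qquad \dot E=-\rho(E),\quad E(0)=\delta,\qquad a=\sqrt{\rho(E)} .
\]
Then $\dot a=-\frac12\rho'(E)a$. Put $U=-\zeta(E)\dot a/\beta$ for $t\ge0$ and $U=0$ for $t<0$. Let $v=\mathcal GU$ be the response given by Lemma~\ref{lem:response} in \ref{app:response}. The constants in this step are independent of $q$ and $\delta$.

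We have $|U|\le CE^ma$, and the logarithmic time derivative of $E^ma$ is $O(\delta^m)$. By \eqref{eq:response}, $\|v\|_\infty\le CE^ma$. Thus $V=\psi+v/a$ is a continuous function of $E\in[0,\delta]$, with $V=\psi+O(E^m)$. Use this $V$ and $\rho$ in \eqref{eq:Phi}, and solve $d\theta/dE=-\Phi$, $\theta(0)=0$, in $C[0,1]$. Gr\"onwall's inequality gives $\theta(E)=\Theta(\gamma E)+O(E^{m+1})$. Since $\Kh(0)=0$, \eqref{eq:contact} implies
\[
2\beta\langle\Kh(\theta(E))(1,\cdot),V(E)\rangle=bE^m(1+\tilde q(E)),\qquad |\tilde q(E)|\le CE .
\]
For small $\delta$, the map $q\mapsto\tilde q$ preserves the set $\{|q|\le\frac12\}$. It is continuous, by \eqref{eq:response} and the uniform bounds near $E=0$. By Lemma~\ref{lem:response} with $\alpha=0$, the functions $v$ are equicontinuous in time with values in $L^2$. So the functions $\tilde q$ are equicontinuous away from $E=0$, and also at $E=0$ because $|\tilde q|\le CE$. Schauder's theorem gives a fixed point.

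At the fixed point, $u=a\psi+v$ and $\lh=\theta(E)$ satisfy
\begin{equation}\label{eq:fixed}
\dot a=-\beta\langle\Kh(\lh)(1,\cdot),u\rangle,\qquad \dot E=-a^2,\qquad \lh_t=\phi,\qquad U=\zeta(E)\langle\Kh(\lh)(1,\cdot),u\rangle .
\end{equation}
Once $E\le\delta/2$, we have $\dot a=-\beta U$, so $u$ solves \eqref{eq:plant} under the feedback \eqref{eq:law}. Moreover $\frac{d}{dt}E^{-m}\to mb/(m+1)$, which gives $a\sim c\,t^{-1/2-1/(2m)}$.

\emph{Step 3: regularity.}
Suppose that $U\in C_b^\alpha(\R)$. By Lemma~\ref{lem:response}, $v$ is $C_b^\alpha$ with values in $C[0,1]$ and $C_b^{\alpha+1/5}$ with values in $L^2$. The first three equations in \eqref{eq:fixed} have smooth right sides, and the orbit is precompact. So $(a,E,\lh)$ is $C_b^{\alpha+1}$, and the last equation gives $U\in C_b^{\alpha+1/5}$. Starting from $\alpha=0$, we conclude that all derivatives of $U$ are bounded. By the PDE, so are all derivatives of $u$ for large $t$.

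Interpolation now gives $\|u\|_{C^1}\le C_n\|u\|_\infty^{1-1/n}$ for every $n$. Hence $\|\phi\|_{C^1}\le C\|u\|_{C^1}^2$ is integrable in time and tends to zero. It follows that $\lh_t$ and $\lh=-\int_t^\infty\phi\,ds$ tend to zero in $C^1[0,1]$. After a shift of time, the solution is regular.
\end{proof}

\section{Conclusion}
The regulation results of \cite{book,BSK} cannot be strengthened to any rate, or to any integrability exponent below two. For the exact kernel this is so for every plant and every adaptation gain once the projection bound is large enough, so a more accurate neural operator cannot be expected to remove the obstruction. Regular solutions are arbitrarily slow for suitable arbitrarily accurate DeepONets, and for suitable plants they have power laws arbitrarily close to $t^{-1/2}$ under the exact kernel. We leave open whether a regular solution with the exact kernel can be slower than $t^{-1/2}$, and whether decay is exponential for typical initial data.

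\appendix
\section{Derivation of the plant trajectory}\label{app:flat}
We prove Lemma~\ref{lem:flat} with the series of \cite{LMR,MRR}. Let $\psi_0=\psi$, and for $j\ge1$ let $\psi_j''+\lambda\psi_j=\psi_{j-1}$ with $\psi_j(0)=\psi_j'(0)=0$. The Green's function of this initial value problem is $O(x-y)$, so $\|\psi_j\|_{C^2}\le C^{j+1}/(2j)!$. Define
\[
c_0=1,\qquad c_{j+1}=-\rho c_j'-\tfrac12\rho'c_j,\qquad V(E)=\sum_{j\ge0}c_j(E)\psi_j .
\]
With $W_n=(n!)^{3/2}$, we claim that $\|c_j^{(i)}\|_\infty\le(5A^2)^j(2A)^iW_{i+j}$. Both $\binom ilW_lW_{i+j+1-l}$ and $\binom ilW_{l+1}W_{i+j-l}$ are at most $W_{i+j+1}$. If the claim holds for $j$, Leibniz's rule therefore gives
\[
\|c_{j+1}^{(i)}\|_\infty\le(5A^2)^j(2A)^iW_{i+j+1}\sum_{l\ge0}2^{-l}\big(2A^2+\tfrac12A^2\big),
\]
which is the claim for $j+1$. Since $(2j)!\ge(j!)^2$, the series for $V$ and all its $E$-derivatives converge in $C^2[0,1]$.

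For $j\ge1$ we have $c_j=O(E^2)$, so $V(0)=\psi$ and $V'(0)=0$. With $a=\sqrt{\rho(E)}$, the recursion says that $a^{(j)}=ac_j(E)$. Thus $u=\sum_ja^{(j)}\psi_j$ solves the PDE, with $u(0,t)=0$ and $u_x(0,t)=a$. Finally, $E$ is positive, tends to zero, and satisfies $\dot E=-a^2$. \qed

\section{Bounded response of the nonzero modes}\label{app:response}
\begin{lemma}\label{lem:response}
Suppose that $\psi(1)=0$, and let $\beta=\psi'(1)/\|\psi\|^2$. There is a linear, time-invariant map $\mathcal G:C_b(\R)\to C_b(\R;C[0,1])$ such that $v=\mathcal GU$ is a weak solution of
\[
v_t=v_{xx}+\lambda v+\beta U\psi,\qquad v(0,t)=0,\qquad v(1,t)=U(t),
\]
and, for some $C,\kappa>0$,
\begin{equation}\label{eq:response}
\|v(\cdot,t)\|_\infty\le C\sup_se^{-\kappa|t-s|}|U(s)| .
\end{equation}
For $\alpha\ge0$, it maps $C_b^\alpha(\R)$ boundedly into $C_b^\alpha(\R;C[0,1])\cap C_b^{\alpha+1/5}(\R;L^2)$.
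\end{lemma}
\begin{proof}
Let $(\mu_n,e_n)$ be the orthonormal Dirichlet eigenpairs of $\partial_{xx}+\lambda$. Then $|e_n'(1)|\le Cn$, and the nonzero eigenvalues satisfy $|\mu_n|\ge cn^2$. By the choice of $\beta$, the zero mode is unforced, and we set it to zero. For the other modes take the unique bounded solution of $\dot v_n=\mu_nv_n-e_n'(1)U$.

With $\kappa=c/2$, the value $|v_n(t)|$ is at most $C/n$ times the supremum in \eqref{eq:response}. This proves \eqref{eq:response} with the $L^2$ norm on the left. Parabolic smoothing and the maximum principle give the continuity of $v$ and the bound $\|v(t)\|_\infty\le C(\|v(t-1)\|+\sup_{[t-1,t]}|U|)$. This proves \eqref{eq:response}. Applying it to time differences gives the bound in $C_b^\alpha(\R;C[0,1])$.

For $\|U\|_{C_b^\alpha}\le1$ we have $\|v_n\|_{C_b^\alpha}\le C/n$ and $\|v_n\|_{C_b^{\alpha+1}}\le Cn$. By interpolation, $\|v_n\|_{C_b^{\alpha+1/5}}\le Cn^{-3/5}$, which is square summable.
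\end{proof}

\section{Comparison with a constant coefficient}\label{app:scalar}
For constant $\lambda$, the design of \cite{KS08} leads to
\[
w_t=w_{xx}+(\lambda-\lh)w+\dot{\lh}\int_0^x\frac y2\,w(y)\,dy,\qquad w(0)=w(1)=0,\qquad \dot{\lh}=\gamma\frac{\|w\|^2}{1+\|w\|^2}.
\]
Every solution with $\lh$ bounded and $\|w\|\to0$ decays exponentially. Indeed, $\lh$ increases to a limit $\lh_\infty$. The function $W=w\exp\big(-\int_0^t(\lh_\infty-\lh)\,ds\big)$ tends to zero and solves the same linear equation with $\lambda-\lh_\infty$ in place of $\lambda-\lh$.

Let $-\kappa$ be the largest negative Dirichlet eigenvalue of $\partial_{xx}+\lambda-\lh_\infty$, and let $Y(t)=\sup_{s\ge t}\|W(s)\|$. Integrate the negative modes forward from $t$ and the remaining modes backward from infinity. This gives
\[
Y(t+1)\le\big(e^{-\kappa}+\lh_\infty-\lh(t)\big)Y(t).
\]
So $W$ decays exponentially, and so does $w=e^{o(t)}W$.

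\end{document}
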